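# THE EXACT RISK OF SPIKE-AND-SLAB POSTERIOR EXPLORATION AND THE COMPUTATIONAL LIMIT OF SPARSE REGRESSION

Claude

*Autonomous unpublished manuscript*

The Spike-and-Slab LASSO (SS-LASSO) priors connect the Laplace prior to the point-mass mixture. In practice, one starts at the LASSO and climbs the posterior while the spike is sharpened. We find the exact risk of this dynamic posterior exploration, signal by signal, and show that it cannot be improved in two broad models of computation. The setting is regression with a Gaussian design, $p$ predictors, $k=o(p)$ nonzero coefficients with magnitudes distributed as $\mu$, and $n\sim 2\alpha k\log(p/k)$ observations. At every noise level, the risk of the EM path is given by the largest root of one scalar equation. With little noise, the path recovers the signal when $\alpha$ exceeds $\alpha^\star(\mu)=\sup_c c^{-2}\int_{x\le c}x^2\,\mathrm d\mu$, and fails below this value. The LASSO threshold is $1$ for every $\mu$, whereas $\alpha^\star\approx0.21$ for Gaussian coefficients, and $\alpha^\star$ can be arbitrarily small. We then prove matching lower bounds for all algorithms that use $o(n)$ products with the design matrix (at bounded signal-to-noise ratio) and for all polynomial estimators of degree up to a power of $p$ (at polynomial sparsity). Both bounds hold even if the competitor knows the values of the nonzero coefficients, which the path does not use.

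*MSC2020 subject classifications.* Primary 62J07; secondary 62F15, 68Q17.

*Key words and phrases.* Computational lower bounds, LASSO, phase transition, posterior exploration, spike-and-slab.

## 1. Posterior exploration revisited

Nonconcave log-priors promise better sparse estimates than the LASSO, at the price of multimodal posteriors. Ročková [17] introduced the SS-LASSO priors as a continuum between these two situations, and proved that their global mode and their posterior are rate-optimal for normal means. In regression, the global mode is no longer available coordinate by coordinate. The remedy pointed to at the end of [17], and developed by Ročková and George [19], is to travel along the continuum, starting each optimization from the previous solution. This paper asks what that journey gains.

We observe
$$
y=X\beta_0+\sigma\varepsilon, \tag{1.1}
$$
where $X\in\mathbb R^{n\times p}$ and $\varepsilon\in\mathbb R^n$ have independent $\mathcal N(0,1)$ entries, and $\beta_0$ has $k$ nonzero coordinates. We work under the following assumption throughout.

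**(A)** We have $k\to\infty$, $k/p\to0$,
$$
\frac{n}{2k\log(p/k)}\to\alpha\in(0,\infty)\qquad\text{and}\qquad\frac{\sigma^2}{k}\to s^2\in[0,\infty).
$$
The empirical distribution of the nonzero $|\beta_{0i}|$ converges, weakly and in second moment, to a probability measure $\mu$ on $(0,\infty)$ with finite second moment.

The case $s=0$ includes both unit noise and no noise. The benchmark is $\alpha=1$, the threshold for recovery by $l_1$ minimization [7].

Guarantees for multistage and path-following nonconvex methods [8, 25, 28] rest on restricted eigenvalue conditions under which the LASSO already works. They explain a reduction in bias, but not a reduction in sample size. Such a reduction was observed for reweighted $l_1$ minimization by Candès, Wakin and Boyd [4]. When $k$ is proportional to $p$, a strict improvement was proved for a two-step scheme in [12], nonconvex message passing was analyzed in [29], and limits to convex penalties were established in [5]. For the LASSO itself, signal-dependent rates have recently been given in [13]. We know of no exact threshold for a reweighted or spike-and-slab path.

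On the side of lower bounds, Gamarnik and Zadik [9] gave geometric evidence of hardness at the order $k\log p$. Bandeira et al. [1] proved low-degree bounds for a related testing problem with binary signals. These reach $\alpha=1$ only as $\log k/\log p\to0$, and are void for $k\ge\sqrt p$. Celentano, Montanari and Wu [6] obtained exact bounds in the proportional regime for first-order methods with boundedly many iterations.

Two questions thus remain. First, how close to a given signal does the SS-LASSO path come, particularly when $\alpha<1$ and its starting point is inconsistent? Second, could another efficient method come closer?

Both answers involve the same quantity. Let $\Delta$ be the largest root of
$$
\alpha\Delta^2=s^2+\int_{x\le\Delta}x^2\,\mathrm d\mu(x). \tag{1.2}
$$
For the first question, we show that the path finds the coefficients above $\Delta$ and misses those below. Outside a countable set of $\alpha$, its squared error per nonzero coefficient tends to the integral in (1.2) (Theorem 4.1). The equation itself has antecedents. It governs successive and message passing decoders for sparse superposition codes [11, 20], and appears in Takeuchi's state evolution for Bayesian message passing under sublinear sparsity [23]. Those algorithms are built from the law of the signal. Here the same performance arises from a fixed family of priors that does not involve $\mu$.

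For the second question, we prove that the integral in (1.2) bounds from below the error of arbitrary algorithms with a limited number of matrix–vector products (Theorem 5.1), and of low-degree polynomials (Theorem 5.2). To our knowledge, both bounds are new even for binary signals. In that case, Theorem 5.2 reaches the LASSO threshold at every sparsity exponent.

Section 2 defines the path and Section 3 analyzes a single step. Section 4 derives the risk, and Section 5 presents the lower bounds. Section 6 gives examples and Section 7 a discussion. The longer proofs are in the Appendix.

## 2. The spike-and-slab LASSO path

Under the SS-LASSO prior, the coefficients are independent with density
$$
(1-\theta)\frac{\lambda_0}{2}\mathrm e^{-\lambda_0|x|}+\theta\frac{\lambda_1}{2}\mathrm e^{-\lambda_1|x|},\qquad\lambda_0\ge\lambda_1 .
$$
As in [17], define the conditional inclusion probability and the adaptive penalty by
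$$
p^\star(x)=\Big[1+\frac{1-\theta}{\theta}\frac{\lambda_0}{\lambda_1}\mathrm e^{-(\lambda_0-\lambda_1)|x|}\Big]^{-1},\qquad
\lambda^\star(x)=\lambda_1p^\star(x)+\lambda_0[1-p^\star(x)].
$$
Fix $\lambda_1>0$ and a sequence $\infty=\delta_0>\delta_1\ge\delta_2\ge\cdots$ of positive numbers tending to zero. We use the ladder of spike penalties
$$
\lambda_{0,j}=\lambda_1+\delta_j^{-1}\log(1/\theta),\qquad j=0,1,2,\dots, \tag{2.1}
$$
and write $\lambda_j^\star$ for the corresponding adaptive penalty. For small $\theta$, the spike and slab intersect near $\delta_j$. The choice $\delta_j\propto1/j$ gives an equispaced ladder, and repeated values give several iterations on one rung.

DEFINITION 2.1. Let $\nu\ge0$ be a working variance and let $\beta^{(-1)}=0$. An *SS-LASSO path* is any sequence satisfying
$$
\beta^{(j)}\in\arg\min_\beta\Big\{\frac1{2\nu}\|y-X\beta\|^2+\sum_{i=1}^p\lambda_j^\star\big(\beta_i^{(j-1)}\big)|\beta_i|\Big\},\qquad j\ge0. \tag{2.2}
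$$
For $\nu=0$, the first term is replaced by the constraint $X\beta=y$.

Thus $\beta^{(0)}$ is a LASSO estimate, and (2.2) is an EM step for the posterior on rung $j$, with the inclusion indicators as missing data [18, 19]. We impose one calibration condition.

**(B)** We have $\theta\to0$ and $\nu\log(1/\theta)=o(n)$.

For instance, $\theta=1/\log(p/n)$ with any $\nu\le\sigma^2$ is always allowed. When $s=0$, so is $\theta=k/p$ with $\nu=\sigma^2$. The prior enters the analysis only through the following form of selective shrinkage.

LEMMA 2.1. *Let $w_j(x)=\lambda_j^\star(x)/\lambda_{0,j}\in(0,1]$. For fixed $j\ge1$, as $\theta\to0$, we have $w_j\to1$ uniformly on $|x|\le\delta_j/2$, and $w_j\to0$ uniformly on $|x|\ge3\delta_j/2$.*

PROOF. The ratio $\lambda_{0,j}/\lambda_1$ tends to infinity at the rate $\log(1/\theta)$. The claim follows from $w_j=1-p^\star+p^\star\lambda_1/\lambda_{0,j}$ and $(1-p^\star)/p^\star=(1-\theta)(\lambda_{0,j}/\lambda_1)\theta^{|x|/\delta_j-1}$. □

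We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, $\|\beta\|_w=\sum_iw_i|\beta_i|$, and $S$ for the support of $\beta_0$. We also put
$$
t=\sqrt{2\log(p/k)},\qquad N=\frac n{t^2},\qquad r(\beta)=\frac{\|y-X\beta\|}{\sqrt n},\qquad e(\beta)=\sqrt{\sigma^2+\|\beta-\beta_0\|^2}.
$$
Under (A), $N/k\to\alpha$, $k=o(n)$, $n=o(p)$ and $\log p=o(n)$.

## 3. A single rung: The penalized likelihood perspective

The weights in (2.2) depend on the same data as the likelihood. We therefore need a description of the weighted LASSO that is uniform in the weights and loses nothing in the constants. It rests on three properties of the design. The third is a sharp form of the $l_1$ quotient property [26].

LEMMA 3.1. *There is a sequence $\eta\to0$ such that the following hold with probability tending to one. First,*
$$
r(\beta)+N^{-1/2}\|\beta_{S^c}\|_1\ge(1-\eta)e(\beta)\qquad\text{for all }\beta. \tag{3.1}
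$$
*Second,*
$$
r(\beta)\le(1+\eta)e(\beta)\qquad\text{for all }\beta\text{ supported on }S. \tag{3.2}
$$
*Third, every $u\in\mathbb R^n$ equals $Xz$ for some $z$ supported on $S^c$ with*
$$
\|z\|_1\le(1+\eta)\sqrt{N/n}\,\|u\|. \tag{3.3}
$$

PROOF. See Appendix A.1.1. □

For weights $w\in[0,1]^p$ and a level $\tau\ge0$, define $a(\tau)\in\mathbb R^p$ by
$$
a_i(\tau)=(|\beta_{0i}|-w_i\tau)_+\operatorname{sign}(\beta_{0i}).
$$
Then
$$
e(a(\tau))^2=\sigma^2+\sum_{i\in S}\min(|\beta_{0i}|,w_i\tau)^2. \tag{3.4}
$$

THEOREM 3.1. *Suppose* (3.1)–(3.3) *hold with $\eta\le1/12$, and that $w_i\ge1-\eta$ for all but at most $\eta^2N$ indices $i\notin S$. Let $\widehat\beta$ minimize $r(\beta)^2/2+\lambda\|\beta\|_w$ if $\lambda>0$, or minimize $\|\beta\|_w$ subject to $X\beta=y$ if $\lambda=0$. Put $\tau=\max\{\lambda,e(\widehat\beta)/\sqrt N\}$. Then*
$$
\|\widehat\beta-a(\tau)\|^2\le30\eta\,e(\widehat\beta)^2. \tag{3.5}
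$$
*Suppose instead that $\lambda>0$ and that the objective at $\widehat\beta$ exceeds its minimum over $\{\|\beta\|_1\le\|\beta_0\|_1+2\sqrt Ne(0)\}$ by at most $\lambda\psi$, where $\psi\ge0$. Then* (3.5) *holds with $4\tau\psi$ added to the right side.*

PROOF. Write $\widehat e=e(\widehat\beta)$ and $a=a(\tau)$, and take $\psi=0$ for an exact minimizer. If $\tau=0$, then $\widehat\beta=\beta_0=a$. Otherwise, let $\varphi=\lambda/\tau\in[0,1]$ and rescale the objective to
$$
J(\beta)=\frac{r(\beta)^2}{2\varphi}+\tau\|\beta\|_w ,
$$
reading the first term as a constraint if $\varphi=0$.

By the Cauchy–Schwarz inequality, $\|\widehat\beta_{S^c}\|_w\ge(1-\eta)\|\widehat\beta_{S^c}\|_1-\eta\sqrt N\,\widehat e$. Hence (3.1) gives
$$
r(\widehat\beta)+N^{-1/2}\|\widehat\beta_{S^c}\|_w\ge(1-3\eta)\widehat e .
$$
Since $r^2/(2\varphi)\ge\widehat e\,r-\varphi\widehat e^{\,2}/2$ and $\tau\ge\widehat e/\sqrt N$, we obtain
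$$
J(\widehat\beta)\ge(1-3\eta-\varphi/2)\widehat e^{\,2}+\tau\|\widehat\beta_S\|_w. \tag{3.6}
$$

Next, take $z$ as in (3.3) with $Xz=(1-\varphi)(y-Xa)$. Then $r(a+z)=\varphi r(a)$, and $a+z$ lies in the $l_1$ ball of the statement. Either $\varphi=1$ or $\tau\sqrt N=\widehat e$, so (3.2) and (3.3) yield
$$
\begin{aligned}
J(a+z)&\le(1+\eta)^2\Big[\frac\varphi2e(a)^2+(1-\varphi)\widehat e\,e(a)\Big]+\tau\|a\|_w\\
&\le(1+3\eta)\Big[\frac12e(a)^2+\frac{1-\varphi}2\widehat e^{\,2}\Big]+\tau\|a\|_w .
\end{aligned} \tag{3.7}
$$

The function $K(\beta)=e(\beta)^2/2+\tau\|\beta_S\|_w$ is $1$-strongly convex and is minimized at $a$. Combining (3.6), (3.7) and $J(\widehat\beta)\le J(a+z)+\tau\psi$, we find
$$
\|\widehat\beta-a\|^2\le2[K(\widehat\beta)-K(a)]\le9\eta\widehat e^{\,2}+3\eta e(a)^2+2\tau\psi .
$$
It remains to insert $e(a)^2\le2\widehat e^{\,2}+2\|\widehat\beta-a\|^2$ and use $6\eta\le1/2$. □

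Theorem 3.1 is a regression counterpart of the thresholding formula in [17, Lemma 3.1], with the signal in place of the observation. For small $\lambda$, the threshold is $e(\widehat\beta)/\sqrt N$, so it is set by the current error. When large coefficients pass to the slab, their bias disappears. The threshold then falls and exposes smaller coefficients. This feedback drives the path.

## 4. Risk properties of the path

Define
$$
G(c)=s^2+\int_{x\le c}x^2\,\mathrm d\mu,\qquad
\Delta(\alpha)=\sup\{c\ge0:G(c)\ge\alpha c^2\},\qquad
\mathcal R(\alpha)=\int_{x\le\Delta(\alpha)}x^2\,\mathrm d\mu .
$$
Because $G$ is bounded and nondecreasing, $\Delta(\alpha)$ is the largest root of (1.2). The function $\mathcal R$ is nonincreasing, so it equals its right limit $\mathcal R(\alpha+)$ outside a countable set.

THEOREM 4.1. *Assume* (A) *and* (B). *Define $u_j\ge0$ by $\alpha u_0^2=G(\infty)$ and $\alpha u_j^2=G(u_{j-1}+2\delta_j)$. Then, for every fixed $j$,*
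$$
\mathcal R(\alpha+)-o_{\mathsf P}(1)\ \le\ \frac{\|\beta^{(j)}-\beta_0\|^2}{k}\ \le\ \alpha u_j^2-s^2+o_{\mathsf P}(1).
$$
*Moreover, $\alpha u_j^2-s^2$ decreases to $\mathcal R(\alpha)$ as $j\to\infty$.*

PROOF. See Appendix A.1.2. □

With little noise, this yields a phase transition at
$$
\alpha^\star(\mu)=\sup_{c>0}\frac1{c^2}\int_{x\le c}x^2\,\mathrm d\mu(x). \tag{4.1}
$$
The function being maximized is upper semicontinuous and vanishes at $0$ and $\infty$, so the supremum is attained. Hence $\alpha^\star\le1$, with equality only when $\mu$ is a point mass.

COROLLARY 4.1. *Assume* (A) *and* (B) *with $s=0$.*

(a) *Suppose $\alpha>\alpha^\star(\mu)$, $\nu\le\sigma^2$ and $\log(1/\theta)=O(\log(p/k))$. For every $\epsilon>0$ and every sufficiently large fixed $j$,*
$$
\mathsf P\big(\|\beta^{(j)}-\beta_0\|^2\le\epsilon\sigma^2\big)\to1 .
$$
*In particular, recovery is exact when $\sigma=0$.*

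(b) *If $\alpha<\alpha^\star(\mu)$, then $\mathcal R(\alpha+)>0$, and the squared error is of order $k$ for every fixed $j$.*

PROOF. See Appendix A.1.3. □

For comparison, let
$$
H(c)=s^2+\int\min(x,c)^2\,\mathrm d\mu,\qquad\Delta_L=\sup\{c>0:H(c)>\alpha c^2\},
$$
with $\sup\emptyset=0$, and put $\mathcal R_L(\alpha)=H(\Delta_L)-s^2$.

PROPOSITION 4.1. *Under* (A), *the LASSO solutions $\widehat\beta_\lambda$ satisfy*
$$
\inf_{\lambda>0}\|\widehat\beta_\lambda-\beta_0\|^2/k\ge\mathcal R_L(\alpha)-o_{\mathsf P}(1).
$$
*Furthermore, $\mathcal R(\alpha+)\le\mathcal R_L(\alpha)-\Delta_L^2\,\mu(\Delta_L,\infty)$.*

PROOF. Apply Theorem 3.1 with $w\equiv1$. Uniformly in $\lambda>0$, we have $\tau>0$ and
$$
N\tau^2\ge e(\widehat\beta_\lambda)^2=(1+o(1))e(a(\tau))^2 .
$$
Let $0<c<\Delta_L$. Both $H(u)/u^2$ and $e(a(u))^2/u^2$ are nonincreasing in $u$. Hence, for some $\epsilon_0>0$ and large $n$, we have $e(a(u))^2\ge(1+\epsilon_0)Nu^2$ for all $u\le c$. This forces $\tau>c$, so $e(\widehat\beta_\lambda)^2\ge kH(c)-o(k)$. Letting $c\uparrow\Delta_L$ proves the first claim. For the second, $H\ge G$ implies $\Delta(\alpha')\le\Delta_L$ for all $\alpha'>\alpha$. □

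REMARK 4.1 (Comparison with the LASSO). At continuity points of $\mathcal R$, the path improves strictly on the best-tuned LASSO whenever $0<\mathcal R_L<\int x^2\mathrm d\mu$. For $s=0$, we have $\mathcal R_L>0$ for all $\alpha<1$. In the range $\alpha^\star<\alpha<1$, every LASSO solution therefore has squared error of order $k$, and yet boundedly many EM steps lead to the signal.

## 5. Optimality of the path: The computational perspective

The path can stop short of what the data permit. For sufficiently sparse binary signals and small noise, exhaustive search is consistent once $\alpha>1/\log(1+s^{-2})$ [16], whereas $\mathcal R(\alpha)=1$ up to $\alpha=1+s^2$. We now show that two large classes of methods stop at the same place as the path.

In this section, the coordinates of $\beta_0$ are permuted uniformly at random. This does not affect the results of Section 4. The competing estimator may depend on $\sigma$, on $k$ and on the full list of nonzero values. Only their positions are unknown.

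### 5.1. Matrix–vector algorithms

A *$q$-query estimator* sees $y$, and accesses $X$ through at most $q$ products $Xv$ or $X'u$. The query vectors may be chosen adaptively and at random, and computation between queries is unrestricted. Proximal gradient methods with any penalty, iterative thresholding, message passing and Langevin algorithms are of this type. Since $n$ queries reveal all of $X$, no restriction remains at $q=n$.

THEOREM 5.1. *Assume* (A) *with $\sigma>0$. If $q\ge1$ and $q\log(2+k/\sigma^2)=o(n)$, then every $q$-query estimator satisfies*
$$
\|\widehat\beta-\beta_0\|^2/k\ge\mathcal R(\alpha+)-o_{\mathsf P}(1).
$$

PROOF. See Appendix A.2.2. □

The path can be computed within this budget.

PROPOSITION 5.1. *Assume* (A) *and* (B) *with $s>0$ and $\nu=\sigma^2$, and let $M_n\to\infty$. Each step* (2.2) *can be replaced by an approximation using $O(M_n\sqrt{n\log p})$ queries, in such a way that the upper bound of Theorem* 4.1 *remains valid.*

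PROOF. See Appendix A.1.4. □

Consequently, if $s>0$ and $\mathcal R$ is continuous at $\alpha$, the infimum of the limiting risks attainable with $o(n)$ queries is exactly $\mathcal R(\alpha)$.

### 5.2. Polynomial estimators

Our second class has access to the whole design. An estimator has *degree at most $D$* if each of its coordinates is a polynomial of degree at most $D$ in the entries of $X$, with coefficients that are arbitrary measurable functions of $y$. Failure at degrees well above $\log p$ is a standard form of evidence against polynomial-time algorithms [21].

THEOREM 5.2. *Assume* (A), *with $p^{\vartheta}\le k\le p^{1-\vartheta}$ for some $\vartheta>0$. For every $\epsilon>0$ there is $c_0=c_0(\epsilon,\vartheta,\alpha,s,\mu)>0$ with the following property. If $\sigma^2\ge kp^{-c_0}$, then every estimator of degree at most $p^{c_0}$ satisfies*
$$
\liminf\ \mathsf E\|\widehat\beta-\beta_0\|^2/k\ \ge\ \mathcal R(\alpha+)-\epsilon .
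$$

PROOF. See Appendix A.2.3. □

The condition on $\sigma$ is automatic when $s>0$. Both proofs begin by revealing the coefficients that the path would find. The remaining data split into a normal means observation, in which every coefficient is too weak to be located, and a matrix with reduced variance in the direction of the signal. Such negative spikes have appeared in reductions to regression problems [3]. The work lies in showing that neither class can exploit this matrix without already knowing a substantial part of the signal.

## 6. Examples

Table 1 evaluates (4.1), which does not depend on the scale of $\mu$. The Gaussian and Laplace entries are rounded values of a one-dimensional maximization. The last row shows that the saving over the LASSO is unbounded.

TABLE 1. *Recovery threshold of the SS-LASSO path when $s=0$, and the factor by which the LASSO threshold exceeds it*

| Nonzero coefficients | $\alpha^\star$ | $1/\alpha^\star$ |
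|---|---|---|
| Equal magnitudes | $1$ | $1$ |
| Uniform on $[-1,1]$ | $1/3$ | $3$ |
| Gaussian | $0.214$ | $4.7$ |
| Laplace | $0.170$ | $5.9$ |
| Log-uniform on $[1,M]$ | $(1-M^{-2})/(2\log M)$ | $>2\log M$ |

With noise, the path gains even for equal magnitudes. Let $\mu$ be the point mass at $1$ and let $s>0$. For $\alpha<1+s^2$, we have $\mathcal R(\alpha+)=1$, and neither class in Section 5 improves on the zero estimator. For $\alpha>1+s^2$, the path has $\mathcal R(\alpha)=0$, while the LASSO has risk at least $s^2/(\alpha-1)$.

## 7. Discussion

The continuum of SS-LASSO priors has an exact computational value. Moving along it replaces the LASSO function $H$ by the truncated function $G$. With little noise, it replaces the sparsity $k$ in the sample size $2k\log(p/k)$ by the effective sparsity $\alpha^\star(\mu)k$. Within the two classes of Section 5, nothing more can be gained, even with knowledge of the true slab.

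The results have limits. They concern independent Gaussian designs, and the error terms in the analysis of the path vanish only logarithmically in $p/k$. The number of EM steps is arbitrary but fixed, so neither EM run to exact convergence nor the coordinate ascent of [19] is covered. Finally, the lower bounds do not apply to all polynomial-time algorithms. Any such extension would need some noise, since lattice reduction solves noiseless problems with integer coefficients from very few observations [27].

## APPENDIX

### A.1. Proofs concerning the path

#### A.1.1. Proof of Lemma 3.1

We use Gordon's inequality [10] in the form given in [24]. Let $A$, $g$ and $\tilde g$ have independent standard normal entries, let $h$ and $u$ range over compact sets, and let $F$ be continuous. Then, for every $c$,
$$
\mathsf P\Big(\min_h\max_u\,[u'Ah+F(h)]<c\Big)\le2\,\mathsf P\Big(\min_h\max_u\,[\|h\|g'u+\|u\|\tilde g'h+F(h)]\le c\Big). \tag{A.1}
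$$
It suffices to prove each property for fixed $\eta>0$.

Let $A=[X,\varepsilon]$. Then $y-X\beta=Ah$ for $h=(\beta_0-\beta,\sigma)$, and $\|h\|=e(\beta)$. Apply (A.1) on the unit spheres with $F(h)=t\|h_{S^c}\|_1$. The min–max on the right is at least $\|g\|-\Xi$, where
$$
\Xi^2=\sum_{i\in S\cup\{p+1\}}\tilde g_i^2+\sum_{i\in S^c}(|\tilde g_i|-t)_+^2 .
$$
We have $\mathsf E\Xi^2\le k+1+p\mathrm e^{-t^2/2}=2k+1=o(n)$, so (3.1) follows by homogeneity.

Property (3.2) holds because an $n\times(k+1)$ Gaussian matrix has operator norm $(1+o_{\mathsf P}(1))\sqrt n$ when $k=o(n)$.

For (3.3), apply (A.1) to $X_{S^c}'$ with $F=0$. Let $h$ range over the unit sphere of $\mathbb R^n$, and $u$ over the vectors with $n$ entries equal to $\pm1/n$ and the others zero. The min–max on the right is the average of the $n$ largest $|g_i|$, minus $\|\tilde g\|/\sqrt n$. For fixed $\eta'\in(0,1)$, the number of $|g_i|$ above $(1-\eta')t$ is binomial, with mean eventually at least $k(p/k)^{\eta'}\gg n$. Hence
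$$
\min_{\|h\|=1}\|X_{S^c}'h\|_\infty\ge(1-o_{\mathsf P}(1))\,t .
$$
The function $h\mapsto\|X_{S^c}'h\|_\infty$ is the support function of the image of the unit $l_1$ ball under $X_{S^c}$. This image therefore contains the Euclidean ball of radius $(1-o_{\mathsf P}(1))t$, which is (3.3). □

#### A.1.2. Proof of Theorem 4.1

We argue deterministically on the event of Lemma 3.1. Step $j$ is the problem of Theorem 3.1 with $\lambda=\nu\lambda_{0,j}/n=o(1)$ and weights $w_i^{(j)}=w_j(\beta_i^{(j-1)})$, where $w^{(0)}\equiv1$. Denote the corresponding $\tau$ and $a(\tau)$ by $\tau_j$ and $a^{(j)}$.

*Step 1: Theorem 3.1 applies on every rung.* Suppose its condition on the weights holds at step $j$ with some $\eta=o(1)$, as it does for $j=0$. Enlarging $\eta$ preserves (3.1)–(3.3). By (3.5), and since $e(a^{(j)})\le e(0)$,
$$
e(\beta^{(j)})=(1+o(1))e(a^{(j)})=O(\sqrt k),\qquad\tau_j=O(1),\qquad\|\beta^{(j)}-a^{(j)}\|^2=o(k). \tag{A.2}
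$$
As $a^{(j)}$ vanishes outside $S$, only $o(k)$ indices $i\notin S$ have $|\beta_i^{(j)}|>\delta_{j+1}/2$. By Lemma 2.1, the condition holds at step $j+1$ with some $\eta=o(1)$. Thus (A.2) holds for every fixed $j$.

*Step 2: The upper bound.* We show by induction that
$$
\limsup e(\beta^{(j)})^2/k\le\alpha u_j^2 ,
$$
which also gives $\limsup\tau_j\le u_j$. For $j=0$, this follows from $e(0)^2/k\to G(\infty)$.

Assume the claim for $j-1$ and put $c_j=u_{j-1}+2\delta_j$. If $|\beta_{0i}|>c_j$, then $|a_i^{(j-1)}|\ge2\delta_j-o(1)$. By (A.2), all but $o(k)$ of these indices have $|\beta_i^{(j-1)}|\ge3\delta_j/2$. Lemma 2.1 gives
$$
\sum_{i:\,|\beta_{0i}|>c_j}\big(w_i^{(j)}\big)^2=o(k). \tag{A.3}
$$
By (3.4) and the upper semicontinuity of $x^2\mathbb I(x\le c_j)$,
$$
e(a^{(j)})^2\le\sigma^2+\sum_{i:\,|\beta_{0i}|\le c_j}\beta_{0i}^2+o(k)\le kG(c_j)+o(k).
$$
This completes the induction.

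Since $G$ is nondecreasing, another induction gives $\Delta(\alpha)\le u_j\le u_{j-1}$. By right continuity of $G$, the limit of $u_j$ solves (1.2). It therefore equals $\Delta(\alpha)$.

*Step 3: The hidden coefficients.* Fix $\alpha'>\alpha$ with $\mathcal R(\alpha')>0$. If there is none, the lower bound is trivial. Choose $\bar c>\Delta(\alpha')$ with $\alpha\bar c^2<\alpha'\Delta(\alpha')^2=G(\Delta(\alpha'))$, and put
$$
S'=\{i\in S:|\beta_{0i}|\le\bar c\},\qquad T=\sigma^2+\|\beta_{0,S'}\|^2 .
$$
By (A), $T$ is of order $k$, and for a constant $\kappa_0<1$ and large $n$,
$$
\|\beta_{0,S'}\|^2\ge k\mathcal R(\alpha')-o(k),\qquad N\bar c^2\le\kappa_0T. \tag{A.4}
$$

*Step 4: The lower bound.* Suppose that $w_i^{(j)}\ge1-o(1)$ for all but $o(k)$ indices in $S'$, as is true for $j=0$. For $u\le\bar c$ and $i\in S'$, we have $\min(|\beta_{0i}|,w_iu)\ge w_i|\beta_{0i}|u/\bar c$. Hence, with the weights of step $j$ and some $\epsilon_0>0$,
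$$
e(a(u))^2\ge(u/\bar c)^2(T-o(k))\ge(1+\epsilon_0)Nu^2,\qquad0\le u\le\bar c. \tag{A.5}
$$
Since $N\tau_j^2\ge(1+o(1))e(a^{(j)})^2$, this excludes $0<\tau_j\le\bar c$.

If $\tau_j=0$, then $\nu=\sigma=0$ and $\beta^{(j)}=\beta_0$. Let $a=a(\bar c)$, and take $z$ as in (3.3) with $Xz=y-Xa$. By (3.2) and (A.5),
$$
\|z\|_w\le(1+o(1))\sqrt Ne(a)<\frac{e(a)^2}{\bar c}\le\sum_{i\in S}w_i\min(|\beta_{0i}|,w_i\bar c)=\|\beta_0\|_w-\|a\|_w .
$$
Then $a+z$ is feasible and has smaller weighted norm than $\beta_0$, a contradiction.

Thus $\tau_j>\bar c$, and $|a_i^{(j)}|\le(1-w_i^{(j)})\bar c$ on $S'$. By (A.2), $\|\beta_{S'}^{(j)}\|^2=o(k)$. Lemma 2.1 now carries the hypothesis of this step to $j+1$. For every fixed $j$, the squared error is therefore at least $\|\beta_{0,S'}\|^2-o(k)$. Apply (A.4) and let $\alpha'\downarrow\alpha$. □

#### A.1.3. Proof of Corollary 4.1

If $\alpha<\alpha'<\alpha^\star$, then $\Delta(\alpha')>0$ and $\mathcal R(\alpha')=\alpha'\Delta(\alpha')^2>0$. This gives (b).

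In case (a), $\Delta(\alpha)=0$, so $c_j\to0$. Given $0<\epsilon_1\le1/4$, take $j$ so large that $\mu(0,c_j]<\epsilon_1\alpha$. By (A.3), eventually $\sum_{i\in S}(w_i^{(j)})^2\le\epsilon_1N$, and hence $\|a^{(j)}-\beta_0\|^2\le\epsilon_1N\tau_j^2$. Together with (3.5), this yields
$$
\|\beta^{(j)}-\beta_0\|^2\le2\epsilon_1N\tau_j^2\le2\epsilon_1\big(N\lambda^2+\sigma^2+\|\beta^{(j)}-\beta_0\|^2\big).
$$
Here $\lambda=O(\sigma^2/N)$ and $\sigma^2=o(N)$, so eventually $N\lambda^2\le\sigma^2$. The squared error is then at most $8\epsilon_1\sigma^2$. □

#### A.1.4. Proof of Proposition 5.1

Consider a convex function on the simplex in $\mathbb R^d$ whose gradient is $L$-Lipschitz from $l_1$ to $l_\infty$. Nesterov's accelerated method with the entropy prox-function [15] minimizes it to accuracy $O(L\log d/m^2)$ using $m$ gradients.

Let $R=O(k)$ be the $l_1$ radius in Theorem 3.1. Write $\beta=R(b^+-b^-)$, with $(b^+,b^-,b^0)$ in the simplex of $\mathbb R^{2p+1}$, and minimize
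$$
r(\beta)^2/2+\lambda R\sum_iw_i(b_i^++b_i^-).
$$
Each gradient costs two queries. With probability tending to one, all columns of $X$ have squared norm at most $2n$, and then $L\le2R^2$.

Take $m=\lceil M_n\sqrt{n\log p}\,\rceil$. The accuracy is $O(k^2/(nM_n^2))$. Since $\lambda\ge\lambda_1\sigma^2/n$, this equals $\lambda\psi$ with $\psi=o(k)$. The second part of Theorem 3.1, together with $\tau\le\lambda+e(\widehat\beta)/\sqrt N$ and $e(\widehat\beta)\le e(0)+\|\widehat\beta-a\|$, gives
$$
e(\widehat\beta)=O(\sqrt k),\qquad\tau=O(1),\qquad\|\widehat\beta-a\|^2=o(k).
$$
These bounds suffice for Steps 1 and 2 of Appendix A.1.2. □

### A.2. Proofs of the lower bounds

#### A.2.1. A common reduction

Fix $\alpha'$, $\bar c$, $T$ and $\kappa_0$ as in Step 3 of Appendix A.1.2. The permuted signal can be generated by drawing $k$ disjoint random blocks of $\lfloor p/k\rfloor$ coordinates, and placing one nonzero value uniformly in each block.

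We reveal the blocks, the positions of the values exceeding $\bar c$ in magnitude, and all columns of $X$ outside the blocks of the remaining values. We subtract the revealed contribution from $y$, and keep the notation $(X,y)$ for the reduced regression. Write its coefficient vector as $\sqrt T\,x$. The blocks of $x$ are independent, and (A.4) gives
$$
\|x\|^2=1-\omega,\quad\omega=\sigma^2/T,\qquad\|x\|_\infty\le C_0/\sqrt k,\qquad n\|x\|_\infty^2\le\kappa_0t^2, \tag{A.6}
$$
for a constant $C_0$. It suffices to show that $x$ cannot be estimated with squared error below $\|x\|^2-o(1)$.

The response $y\sim\mathcal N(0,TI)$ is independent of $x$. Given $(x,y)$, the rows of $X$ are independent, with means $y_ix/\sqrt T$ and covariance
$$
\Sigma=I-xx'.
$$
Condition on $y$, and rotate $\mathbb R^n$ so that $y$ points along the first axis. The first row of the design becomes
$$
X_1\sim\mathcal N(mx,\Sigma),\qquad m=\|y\|/\sqrt T,\qquad m^2/n\to1\text{ in probability}.
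$$
The other rows form a matrix $W$ with independent $\mathcal N(0,\Sigma)$ rows.

LEMMA A.1. *Let $Z=\ell x+g$, where $g\sim\mathcal N(0,I)$ is independent of $x$, and $\ell^2\|x\|_\infty^2\le\kappa t^2$ for a fixed $\kappa<1$. Let $\pi^{(l)}$ be the posterior distribution, given $Z$, of the position in block $l$.*

(a) *We have $\mathsf E\|\pi^{(l)}\|^2\le\mathsf E\|\pi^{(l)}\|_\infty\le\varrho$, where $\varrho=3(k/p)^{(1-\kappa)^2/16}$.*

(b) *For every $\epsilon>0$ there is $c_1>0$ such that, for large $n$, every randomized estimator $v(Z)$ with $\|v\|\le1$ satisfies $\mathsf P(v'x>\epsilon)\le\mathrm e^{-c_1n}$.*

PROOF. (a) The first inequality is immediate, and $\mathsf E\|\pi^{(l)}\|_\infty$ is the best probability of guessing the position. Compare with the model in which the block contains pure noise. In that model, any guess succeeds with probability at most $2\mathrm e^{-t^2/2}$. Under the true model, the log-likelihood ratio is $\mathcal N(b^2/2,b^2)$ with $b^2\le\kappa t^2$. Splitting according to whether it exceeds $(1+\kappa)t^2/4$ bounds the success probability by
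$$
\mathrm e^{-(1-\kappa)^2t^2/32}+2\mathrm e^{-(1-\kappa)t^2/4}\le\varrho .
$$

(b) The set $I=\{i:|v_i|>\epsilon/(2C_0\sqrt k)\}$ has $O(k)$ elements. Its complement contributes at most $\epsilon/2$ to $v'x$. If $v'x>\epsilon$, the Cauchy–Schwarz inequality shows that $I$ contains at least $k_0=\lceil\epsilon^2k/(4C_0^2)\rceil$ support points. The posterior probability of this is at most
$$
2^{|I|}\sum_{|\mathcal L|=k_0}\ \prod_{l\in\mathcal L}\|\pi^{(l)}\|_\infty ,
$$
where $\mathcal L$ ranges over sets of blocks. By independence and (a), the expectation is at most $2^{O(k)}\varrho^{k_0}$. Finally, $k_0\log(1/\varrho)$ is of order $n$, and $k=o(n)$. □

#### A.2.2. Proof of Theorem 5.1

The idea is to dominate the run of the algorithm by $\mathrm e^{o(n)}$ simulated runs, each of which uses only a normal means observation.

Fix $0<\rho_0\le1/10$ with $\kappa=(1+9\rho_0)\kappa_0<1$. Condition on the random seed and on a response with $m^2\le(1+\rho_0)n$. Give $X_1$ to the algorithm, so that all queries concern $W$.

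*Step 1: The law of the answers.* Let $V$ and $U$ be the spans of the right and left queries made so far, and let $P$ denote orthogonal projection. We may assume that each query is a unit vector orthogonal to the earlier ones on its side. We also submit the final estimate of $x$ as a last right query.

After each right query $v$, we insert a left query in the direction of $P_{U^\perp}Wv$. There are then at most $Q=2q+2$ queries, and $P_{U^\perp}WP_V=0$ before every query that was not inserted.

Given $x$ and the past, each query is a fixed linear function of a Gaussian matrix. By induction, the rows of $P_{U^\perp}W$, in an orthonormal basis of $U^\perp$, are independent $\mathcal N(0,\Sigma)$ vectors conditioned on their components in $V$. This is the usual conditioning argument for adaptive queries [2, 22]. Write $\rho=\|P_Vx\|^2$ and $x_\perp=P_{V^\perp}x$, with $V$ taken just before the query. The new part of each answer is then as follows.

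- For a right query $v$, we have $P_{U^\perp}Wv\sim\mathcal N(0,\varsigma I)$ on $U^\perp$, where $\varsigma=1-(v'x)^2/(1-\rho)$.
- For a left query $u$, we have $P_{V^\perp}W'u\sim\mathcal N\big(ax_\perp,\ I-x_\perp x_\perp'/(1-\rho)\big)$ on $V^\perp$, where $a=-u'WP_Vx/(1-\rho)$.

Here $a=0$ unless the query was inserted after some $v$. In that case, $a=-R\,v'x/(1-\rho)$, where $R$ is the norm of the new part of the answer to $v$.

Call the run *successful* if some right query raises $\|P_Vx\|^2$ above $\rho_0$, and stop it before that query is answered. We discard runs in which some $R^2$ exceeds $2n$. These have probability at most $Q\,\mathsf P(\chi_n^2>2n)\to0$.

*Step 2: Rounding.* To a right query, attach the integer $\tilde b=\lfloor n(1-\varsigma)\rfloor$. Since $\varsigma\ge1/2$ before stopping, the density of the answer is at most $(1+2/n)^{n/2}\le\mathrm e$ times that of $\mathcal N(0,(1-\tilde b/n)I)$.

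To a left query, attach the integer $\tilde a$ obtained by rounding $a$ toward zero. Put $\chi=\|x_\perp\|^2/(1-\rho)$, so that $1-\chi\ge\omega$. A one-dimensional maximization bounds the ratio of the density of the answer to that of $\mathcal N(\tilde ax_\perp,I)$ by
$$
(1-\chi)^{-1/2}\exp\Big\{\frac{(a-\tilde a)^2\|x_\perp\|^2}{2\chi}\Big\}\le(\mathrm e/\omega)^{1/2}.
$$
If $x_\perp=0$, the ratio is one. Likewise, the density of $X_1$ is at most $\omega^{-1/2}$ times that of $\mathcal N(mx,I)$.

Before stopping, the squares $(v'x)^2$ sum to at most $\rho_0$. Hence
$$
\sum\tilde b\le2\rho_0n,\qquad\sum|\tilde a|\le\sum\tilde a^2\le8\rho_0n. \tag{A.7}
$$
Pad both integer sequences with zeros to length $Q$. The number of possible pairs of sequences is at most $\big[2^Q\binom{n+Q}{Q}\big]^2=\mathrm e^{o(n)}$.

*Step 3: Simulation.* Fix a pair of sequences satisfying (A.7). Run the algorithm to the end with first row $mx+g_0$, right answers drawn from $\mathcal N(0,(1-\tilde b_i/n)I)$, and left answers $P_{V^\perp}(\tilde a_ix+g_i)$. Here the $g_i$ are independent standard normal vectors.

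By sufficiency, this run is a randomized function of one observation $\ell x+g$, where
$$
\ell^2=m^2+\sum_i\tilde a_i^2\le(1+9\rho_0)n .
$$
By (A.6), Lemma A.1(b) applies. Use it with $\epsilon=\sqrt{\rho_0}/2$ on a $1/2$-net of the unit sphere of the final space $V$. The simulated run is then successful with probability at most $5^Q\mathrm e^{-c_1n}$.

Partition the successful true runs according to their integer sequences, and multiply the density bounds of Step 2 up to the stopping time. This gives
$$
\mathsf P(\text{success})\le o(1)+(\mathrm e/\omega)^{Q+1}\,\mathrm e^{o(n)}\,5^Q\,\mathrm e^{-c_1n}\to0,
$$
because $1/\omega=O(k/\sigma^2)$ and $q\log(2+k/\sigma^2)=o(n)$.

In an unsuccessful run, the estimate lies in a space $V$ with $\|P_Vx\|^2\le\rho_0$. Its squared error is therefore at least $\|x\|^2-\rho_0$. Let $\rho_0\downarrow0$ and then $\alpha'\downarrow\alpha$. □

#### A.2.3. Proof of Theorem 5.2

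Choose $\alpha'$ in the reduction so that $\mathcal R(\alpha')\ge\mathcal R(\alpha+)-\epsilon$. We first reveal a normal means observation that is slightly stronger than $X_1$. This accounts for the sharp constant, after which crude cumulant estimates suffice.

*Step 1: Side information.* Fix $\gamma\in(0,1)$ with $\kappa=\kappa_0/\gamma^3<1$. Given $x$, draw an independent $\tilde g\sim\mathcal N(0,I-\gamma^2\Sigma)$, and put
$$
g=\gamma(X_1-mx)+\tilde g,\qquad Z=(m/\gamma)x+g,\qquad h=x'g .
$$
Then $g$ is standard normal and independent of $(x,y)$. Given $(y,Z)$, the blocks $x^{(l)}$ remain independent. Moreover, $h=\sum_lh_l$, where $h_l=Z'x^{(l)}-(m/\gamma)\|x^{(l)}\|^2$ depends only on block $l$. Gaussian conditioning gives
$$
X_1-\gamma Z\mid x,y,Z\ \sim\ \mathcal N\big(-\gamma hx,\ \Sigma-\gamma^2\Sigma^2\big).
$$
The covariance equals $(1-\gamma^2)I+bxx'$, where $b=\gamma^2(2-\|x\|^2)-1\in[-1,1]$ is deterministic.

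Let $Y$ be the matrix with first row $X_1-\gamma Z$ and remaining rows $W$. Given $(x,y,Z)$, it is Gaussian with covariance at least $\omega_0I$, where $\omega_0=(1-\gamma^2)\omega$. Given all the revealed information, the estimator of $x$ is a polynomial $f(Y)$ of degree at most $D=\lfloor p^{c_0}\rfloor$.

Put $c_2=\vartheta(1-\kappa)^2/32$ and $\zeta=p^{-c_2}\ge1/k$. Let $L=C\sqrt{\log p}$ for a large constant $C$. We claim that, with probability tending to one, $(y,Z)$ satisfies
$$
\sum_l\|\pi^{(l)}\|^2\le k\zeta,\qquad|\mathsf E(h\mid y,Z)|\le L,\qquad\|x^{(l)}\|\vee|h_l|\le\frac L{\sqrt k}\ \text{ for all $l$ and all positions}. \tag{A.8}
$$
The first bound follows from Lemma A.1(a) and Markov's inequality on the event $m^2\le n/\gamma$. The second follows from $\mathsf Eh^2\le1$. The third follows from (A.6) and the bound $\|g\|_\infty\le2\sqrt{\log p}$, which holds with probability tending to one. We also have $\sqrt n\le L\sqrt k$. From now on, we condition on such a pair $(y,Z)$.

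*Step 2: A cumulant bound.* We adapt the argument of Schramm and Wein [21] to a covariance that depends on the signal. Let $\mathcal K_d$ be the joint cumulant tensor of $x$ and $d$ copies of $Y$. It is the $d$th derivative at $\Theta=0$ of
$$
\mathsf E\big[x\,\mathrm e^{\langle\Theta,Y\rangle}\big]\big/\,\mathsf E\,\mathrm e^{\langle\Theta,Y\rangle}. \tag{A.9}
$$
The identity
$$
\mathsf E[x'f(Y)]=\sum_{d\ge0}\frac1{d!}\big\langle\mathcal K_d,\ \mathsf E\nabla^df(Y)\big\rangle
$$
holds for exponentials by (A.9), and hence for polynomials by comparing Taylor coefficients.

For a Gaussian vector with covariance $\Gamma$, the Hermite expansion reads $\mathsf Ef_i^2=\sum_d\|(\Gamma^{1/2})^{\otimes d}\mathsf E\nabla^df_i\|^2/d!$. Apply it conditionally on $x$, and then use Jensen's inequality. This gives
$$
\mathsf E\|f(Y)\|^2\ge\sum_{d\le D}\frac{\omega_0^d}{d!}\,\|\mathsf E\nabla^df(Y)\|^2 .
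$$
Completing the square in each degree, we conclude that
$$
\mathsf E\|f(Y)-x\|^2\ge\|x\|^2-\sum_{d\le D}\frac{\|\mathcal K_d\|^2}{\omega_0^d\,d!}. \tag{A.10}
$$

*Step 3: Reduction to cumulants of products.* Let $\Gamma_1,\dots,\Gamma_n$ be independent standard normal variables, independent of $x$. Define the complex vector $\xi$ by
$$
\xi_1=\sqrt b\,\Gamma_1-\gamma h,\qquad\xi_i=\sqrt{-1}\,\Gamma_i\quad(i\ge2).
$$
Given $x$, the moment generating functions of $Y$ and $\xi x'$ differ by a factor that does not involve $x$. This factor cancels in (A.9). Hence $\mathcal K_d$ is the joint cumulant of $x$ and $d$ copies of $\xi\otimes x$.

This cumulant involves $2d+1$ factors, namely $d+1$ copies of $x$ and $d$ copies of $\xi$. Given a partition of these factors, form a multigraph on its parts by joining the two factors of each product $\xi\otimes x$. The Leonov–Shiryaev formula [14] states that $\mathcal K_d$ is the sum, over partitions whose multigraph is connected, of the tensor products of the joint cumulants of the parts. A connected multigraph with $d$ edges has at most $d+1$ vertices, so each such partition has at most $d+1$ parts.

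*Step 4: The size of one part.* Consider a part containing $i$ copies of $x$ and $j$ copies of $\xi$. Put $u=i+j$, and denote its cumulant by $\mathcal C_{ij}$. We claim that
$$
\|\mathcal C_{ij}\|\le(uL)^u\,k^{(1-i)/2}\times
\begin{cases}1,&i=0\text{ and }j\ge2,\\ \zeta^{1/2},&\text{otherwise.}\end{cases} \tag{A.11}
$$
Cumulants add over independent summands. The Gaussian part of $\xi$ contributes only when $(i,j)=(0,2)$, and its contribution has norm at most $\sqrt n$. Block $l$ contributes the corresponding cumulant of $x^{(l)}$ and $-\gamma h_l$. This is a linear combination of tensor products of moments, with coefficients of total absolute value at most $u^u$.

A moment with $i'\ge1$ copies of $x^{(l)}$ and $j'$ copies of $h_l$ is a diagonal tensor, because each block has only one nonzero entry. By (A.8), its norm is at most $(L/\sqrt k)^{i'+j'}\|\pi^{(l)}\|$. Recall also that $\|\pi^{(l)}\|\le1$. There are three cases.

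- If $i\ge1$, different blocks contribute tensors with disjoint supports. Hence $\|\mathcal C_{ij}\|\le u^u(L/\sqrt k)^u\sqrt{k\zeta}$.
- If $(i,j)=(0,1)$, then $\|\mathcal C_{01}\|\le L\le L\sqrt{k\zeta}$.
- If $i=0$ and $j\ge2$, then $\|\mathcal C_{0j}\|\le\sqrt n+ku^u(L/\sqrt k)^u\le(uL)^u\sqrt k$.

This proves (A.11).

*Step 5: Summation.* Take a connected partition with $M\le d+1$ parts. Let $M_0$ of them have $i=0$ and $j\ge2$, so that $M_0\le d/2$. Norms multiply under tensor products, and the values of $i$ sum to $d+1$. By (A.11) and $1/k\le\zeta\le1$, the corresponding term has norm at most
$$
[(2d+1)L]^{2d+1}\,k^{(M-d-1)/2}\,\zeta^{(M-M_0)/2}\le[(2d+1)L]^{2d+1}\,\zeta^{(d+2)/4}.
$$
There are at most $(2d+1)^{2d+1}$ partitions. With $\Lambda=(2D+1)^2L$, the sum in (A.10) is therefore at most
$$
\Lambda^2\zeta\sum_{d\ge0}\big(\Lambda^4\zeta^{1/2}/\omega_0\big)^d .
$$
Take $c_0=c_2/20$. Then $\Lambda=O(Lp^{2c_0})$ and $1/\omega_0=O(p^{c_0})$. It follows that $\Lambda^4\zeta^{1/2}/\omega_0=O(L^4p^{-c_0})\to0$ and $\Lambda^2\zeta\to0$.

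The conditional risk is thus at least $\|x\|^2-o(1)$ on the event (A.8), and it is nonnegative elsewhere. Multiplying by $T$ and applying (A.4) completes the proof. □
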